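# Periodic Limits of Cyclic Proximal Point Algorithms in Finite-Dimensional CAT(0) Cube Complexes and the Generalized Fermat–Torricelli Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact cyclic proximal point algorithm with a constant step and summable errors. The summands need not share a minimizer; we assume only that the composition of their resolvents has a fixed point. We prove that in a CAT(0) cube complex of dimension $n<\infty$ the iterates $\Delta$-converge to a periodic orbit, and converge strongly if the complex is locally finite. The period is the order of a signed permutation of $n$ letters. Every such order occurs for a generalized Fermat–Torricelli problem with three convex targets in a suitable $n$-dimensional complex, and with finitely many targets in the $n$-dimensional space of phylogenetic trees. If one summand is a weighted distance to a point, then in every Hadamard space the iterates converge strongly to an orbit of period at most two.

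**Keywords:** Hadamard space, cyclic proximal point algorithm, CAT(0) cube complex, periodic orbit, generalized Fermat–Torricelli problem.

**Mathematics Subject Classification 2020:** 47H09, 53C23, 65K10, 90C25

## 1 Introduction

Fermat asked for the point of the plane whose total distance to three given points is least. Later versions allow weights, convex targets and linear operators; see [14]. Kundu, Paul and Choudhury [11] recently posed the problem in a Hadamard space $X$, as the minimization of

$$\sum_i\sum_j a_{ij}\,d(T_i x,Q_{ij}), \tag{1.1}$$

where $a_{ij}>0$, the $T_i$ are continuous geodesic-preserving maps into Hadamard spaces, and the $Q_{ij}$ are nonempty, closed and convex. They treat it by cyclic proximal splitting with steps that do not tend to zero.

List the summands as $f_1,\dots,f_m$, fix a step $r>0$, and let $J_i$ be the resolvent of $f_i$. With this constant step, their single-sum and double-sum algorithms both read

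$$S:=J_m\circ\cdots\circ J_1,\qquad d(x_{k+1},Sx_k)\le\epsilon_k,\qquad k=0,1,2,\dots \tag{1.2}$$

We always assume $\sum_k\epsilon_k<\infty$. The summands of a Fermat–Torricelli problem typically have no common minimizer. What do the iterates approach in that case?

In a Hilbert space they converge weakly to a fixed point of $S$ whenever one exists, a result going back to Bruck and Reich [9]. In Hadamard spaces, Bačák's convergence theorem for cyclic splitting [4] requires vanishing steps. For a constant step, Ariza-Ruiz, López-Acedo and Nicolae [2] proved $\Delta$-convergence when the $J_i$ have a common fixed point, and when $m=2$ and $\operatorname{Fix}S\ne\emptyset$; see also Banert [5].

For $m=3$, Lytchak and Petrunin [13] found projections in a product of two trees whose composition reverses a segment. In another Hadamard space they obtained an irrational rotation of a disc, so that no power of $S$ is asymptotically regular. Theorem 6.3 of [11] asserts convergence under regularity conditions on the last summand, but its proof needs a common minimizer, and Example 6.1 below satisfies its hypotheses and oscillates. We know of no general description of the iterates for $m\ge3$ without a common minimizer in cube complexes, including the tree space of Billera, Holmes and Vogtmann [7].

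Let $B_n$ be the group of $n\times n$ signed permutation matrices, and let $\Pi_n$ be the set of orders of its elements. Our contribution has three parts.

1. **Asymptotic periodicity** (Theorem 4.5). Let $X$ be a CAT(0) cube complex of dimension at most $n$, and suppose $\operatorname{Fix}S\ne\emptyset$. Then the iterates $\Delta$-converge to a periodic orbit whose period lies in $\Pi_n$, whatever the number of summands. The convergence is strong if $X$ is locally finite. The theorem covers all firmly nonexpansive maps, and so includes cyclic projections.

2. **The exact list of periods** (Theorems 5.5 and 5.6). Every $p\in\Pi_n$ occurs in some $n$-dimensional complex for an instance of (1.1) with three summands. Every $p\in\Pi_n$ also occurs in $n$-dimensional tree space, with finitely many summands.

3. **Period at most two for a one-point target** (Theorem 5.3). If $\operatorname{Fix}S\neq\emptyset$ and one summand is a weighted distance to a point, then in any Hadamard space the iterates converge strongly to an orbit of period one or two. This covers the classical weighted problem.

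The idea is that, in the limit, the resolvents carry a convex set around a loop by parallel translations. The main work is to show that in a cube complex the resulting isometry has order in $\Pi_n$, even when the set is not flat. Our examples adapt the twisted flat tubes of [13]. The first result is analogous to the theorem of Akcoglu and Krengel [1] on periodic limits of $\ell^1$-nonexpansive maps in $\mathbb R^n$.

Section 2 collects the tools. Section 3 constructs the limiting convex set, and Section 4 proves periodicity. Section 5 treats the Fermat–Torricelli problem, and Section 6 gives examples.

## 2 Preliminaries

A geodesic space is CAT(0) if it satisfies the CN inequality

$$d^2(z,(1-t)x\oplus ty)\le(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y).$$

A Hadamard space is a complete CAT(0) space. Geodesics are parametrized on $[0,1]$ with constant speed. The distance between two geodesics is a convex function of the parameter.

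A real function is *affine* if it is affine along every geodesic. An affine function that is constant on a nonempty open set is constant, as one sees along geodesics issuing from that set. Hence the level sets of a nonconstant continuous affine function are closed and nowhere dense.

### 2.1 Δ-Convergence

A bounded sequence $\Delta$-converges to $w$ if, along every subsequence,

$$\limsup d(x_k,w)<\limsup d(x_k,y)\qquad\text{for all }y\ne w. \tag{2.1}$$

We use the following standard facts about a Hadamard space $X$ and a nonexpansive map $U:X\to X$; see [3, 10].

- If $U$ has a bounded orbit, then $\operatorname{Fix}U\neq\emptyset$.
- If $\operatorname{Fix}U\neq\emptyset$, $d(x_k,Ux_k)\to0$, and $d(x_k,z)$ converges for every $z\in\operatorname{Fix}U$, then $\{x_k\}$ $\Delta$-converges to a fixed point of $U$.
- If $X$ is locally compact, $\Delta$-convergence is strong convergence.

### 2.2 Resolvents

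The resolvent $Jx=\operatorname{argmin}_y\,[f(y)+\frac1{2r}d^2(x,y)]$ of a proper, convex, lower semicontinuous function satisfies [4, Lemma 3.2]

$$d^2(Jx,y)+d^2(x,Jx)\le d^2(x,y)+2r\,(f(y)-f(Jx)). \tag{2.2}$$

Adding two instances gives

$$2d^2(Jx,Jy)\le d^2(x,Jy)+d^2(y,Jx)-d^2(x,Jx)-d^2(y,Jy). \tag{$P_2$}$$

Every firmly nonexpansive map satisfies $(P_2)$, and $(P_2)$ implies nonexpansiveness [2, Section 2.2].

For a closed convex set $Q$, the resolvent of $a\,d(\cdot,Q)$ moves $x$ toward its projection onto $Q$ by the distance $\min\{ar,d(x,Q)\}$. Indeed, a move of length $s\le d(x,Q)$ lowers $d(\cdot,Q)$ by at most $s$, with equality in that direction.

### 2.3 Parallelograms

The next lemma is the equality case of the quadrilateral inequality studied by Berg and Nikolaev [6]. We include a proof.

**Lemma 2.1.** *Suppose four points of a CAT(0) space satisfy*

$$d^2(x,y')+d^2(y,x')\ge d^2(x,y)+d^2(y,y')+d^2(y',x')+d^2(x',x). \tag{2.3}$$

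*Then $x,y,y',x'$ are the consecutive vertices of an isometrically embedded, possibly degenerate, solid Euclidean parallelogram.*

*Proof.* Let $o$ be the midpoint of $[y,x']$, and let $\Sigma$ be the right side of (2.3). By the CN inequality,

$$d^2(x,y')\le2d^2(x,o)+2d^2(o,y')\le\Sigma-d^2(y,x')\le d^2(x,y').$$

Equality holds throughout, so $o$ is also the midpoint of $[x,y']$. Using both diagonals, we see that the squares of any two adjacent sides sum to $2d^2(o,x)+2d^2(o,y)$. Thus the five points have the same mutual distances as the vertices and centre of a Euclidean parallelogram. If that parallelogram is degenerate, all five points lie on its longer diagonal and we are done.

Otherwise, two adjacent Alexandrov angles at $o$ sum to at least $\pi$, while their comparison angles sum to $\pi$. So each equals its comparison angle, and the four triangles with vertex $o$ are flat by the Flat Triangle Lemma [8, II.2.9]. In particular, the angle at $y$ of the triangle $(x,y,x')$ equals its comparison angle. That triangle is therefore flat, and its angle at $x$ has the Euclidean value. The same holds at the other three vertices. The four angles sum to $2\pi$, and the Flat Quadrilateral Theorem [8, II.2.11] completes the proof. $\square$

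### 2.4 Cube Complexes

Our cube complexes consist of unit cubes and carry the length metric. They are complete when finite-dimensional [8, I.7.19]. Put $\kappa(t)=\min\{1,\max\{0,t\}\}$.

**Definition 2.2.** A CAT(0) space $X$ *has coordinates of rank $n$* if there are functions $u_h:X\to[0,1]$, $h\in H$, with the following properties. We call $u_h$ *active* at $x$ if $0<u_h(x)<1$.

- **(C1)** On each geodesic $\gamma$, each coordinate has the form $u_h(\gamma(t))=\kappa(\alpha t+\beta)$.
- **(C2)** At most $n$ coordinates are active at any point.
- **(C3)** On each geodesic $\gamma$ only finitely many coordinates are nonconstant, and their right derivatives satisfy $\sum_h (u_h\circ\gamma)'_+(t)^2=d^2(\gamma(0),\gamma(1))$ for $0\le t<1$.

By (C1) and (C3), the coordinates are $1$-Lipschitz and separate points.

**Lemma 2.3.** *A CAT(0) cube complex of dimension at most $n$ has coordinates of rank $n$.*

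*Proof.* We use the standard properties of hyperplanes [15, 16]. A hyperplane $h$ does not cross itself and separates $X$ into two sides. Its carrier, the union of the cubes it crosses, is convex and isometric to $h\times[0,1]$.

Let $u_h$ be the second coordinate on the carrier, extended continuously by $0$ on one side and $1$ on the other. A geodesic meets the carrier in an interval, on which $u_h$ is affine. This gives (C1). On any cube, the nonconstant $u_h$ are exactly its Cartesian coordinates, and all others equal $0$ or $1$. This gives (C2). It also gives (C3), because a geodesic is a finite concatenation of segments in cubes. $\square$

### 2.5 Ultrapowers

Fix an ultrafilter $\omega$ on $\mathbb N$ containing every set of density one. The ultrapower $X^\omega$ consists of the bounded sequences in $X$, with distance $\lim_\omega d(x_k,y_k)$, modulo distance zero. If $X$ is CAT(0), so is $X^\omega$, and its geodesics are ultralimits of geodesics of $X$ [8, II.3.10]. Nonexpansive maps extend termwise, and $(P_2)$ is preserved.

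**Lemma 2.4.** *If $X$ has coordinates of rank $n$, so does $X^\omega$.*

*Proof.* Index the new coordinates by sequences $h=(h_k)$, identified when they agree $\omega$-almost everywhere. Set $u_h((x_k))=\lim_\omega u_{h_k}(x_k)$. If $n+1$ distinct coordinates were active at a point, the same would hold in $X$ for $\omega$-almost every $k$. So (C2) holds.

Let $\gamma$ be the ultralimit of geodesics $\gamma_k$ of length at most $D$. We can write $u_{h_k}(\gamma_k(t))=\kappa(\alpha_kt+\beta_k)$ with $|\alpha_k|\le D$ and $|\beta_k|\le D+1$. Taking the ultralimits $\alpha,\beta$ gives (C1). The right derivatives also converge: at every $t$ if $\alpha=0$, and whenever $\alpha t+\beta\notin\{0,1\}$ otherwise.

By (C2) and (C3), the total variation of all coordinates along $\gamma_k$ is at most $\sqrt n\,D$. A nonconstant coordinate that is inactive at both ends has variation $1$. Hence at most $2n+\sqrt n\,D$ coordinates are nonconstant on $\gamma_k$, and their number is the same for $\omega$-almost every $k$. Enumerating them gives finitely many coordinates of $X^\omega$, and all other coordinates are constant on $\gamma$. The identity in (C3) passes to the limit for all but finitely many $t$, and then for all $t$ by right continuity. $\square$

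## 3 Almost Orbits and Δ-Convergence

In this section $X$ is a Hadamard space and $S:X\to X$ is nonexpansive with a fixed point $z$.

**Lemma 3.1.** *There is a convex set $K\subseteq X^\omega$ containing $z$ such that:*

*(i) $S$ maps $K$ isometrically onto $K$;*

*(ii) if $S^p$ is the identity on $K$, then*

$$d(S^kx,S^{k+p}x)\to0\qquad\text{for every }x\in X. \tag{3.1}$$

*Proof.* Call a bounded sequence of nonnegative numbers *negligible* if its Cesàro means tend to zero. Such a sequence has $\omega$-limit zero, and its square root is negligible. Call a bounded sequence $(s_k)$ in $X$ an *almost orbit* if $d(Ss_k,s_{k+1})$ is negligible. Let $K$ consist of the points represented by almost orbits.

Take almost orbits $(s_k)$ and $(s_k')$. Put $D_k=d(s_k,s_k')$ and $e_k=D_k-d(Ss_k,Ss_k')$. Then

$$0\le e_k\le D_k-D_{k+1}+d(Ss_k,s_{k+1})+d(Ss_k',s_{k+1}').$$

By telescoping, $(e_k)$ is negligible, so $S$ is isometric on $K$. The shifted sequences $(s_{k+1})$ and $(s_{k-1})$ are almost orbits. They represent the image and a preimage of $(s_k)$, so $S(K)=K$.

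To prove convexity, put $w_k=(1-t)s_k\oplus ts_k'$ and $v_k=(1-t)Ss_k\oplus tSs_k'$. We have $d(Sw_k,Ss_k)\le tD_k$ and $d(Sw_k,Ss_k')\le(1-t)D_k$. The CN inequality gives

$$d^2(Sw_k,v_k)\le t(1-t)\big(D_k^2-d^2(Ss_k,Ss_k')\big)\le D_ke_k.$$

Also, $d(v_k,w_{k+1})$ is negligible by convexity of the metric. Hence $(w_k)$ is an almost orbit.

Finally, $(S^kx)$ is an almost orbit. Under the hypothesis of (ii), the nonincreasing sequence $d(S^kx,S^{k+p}x)$ has $\omega$-limit zero, and so tends to zero. $\square$

**Lemma 3.2.** *Suppose (3.1) holds and $\sum_k d(x_{k+1},Sx_k)<\infty$. Then there is $w$ with $S^pw=w$ such that $\{x_{pk+j}\}_k$ $\Delta$-converges to $S^jw$ for every $j\ge0$.*

*Proof.* With $E_k=\sum_{i\ge k}d(x_{i+1},Sx_i)$, we have

$$d(x_{k+l},S^lx_k)\le E_k\qquad\text{for all }l. \tag{3.2}$$

Thus $\limsup_l d(x_l,S^px_l)\le2E_k$ for every $k$, so $d(x_l,S^px_l)\to0$. For $y\in\operatorname{Fix}S^p$, the sequence $\{d(x_{pk+j},y)\}_k$ is nonincreasing up to summable errors, and so converges. By Section 2.1, $\{x_{pk+j}\}_k$ $\Delta$-converges to some $w_j\in\operatorname{Fix}S^p$.

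Put $\rho_j=\lim_kd(x_{pk+j},w_j)$. Then

$$\rho_{j+1}\le\limsup_k d(x_{pk+j+1},Sw_j)\le\rho_j.$$

Since $\rho_{j+p}=\rho_j$, these are equalities. By (2.1), $w_{j+1}=Sw_j$. $\square$

## 4 Parallel Embeddings and Asymptotic Periodicity

Until Theorem 4.5, $X$ is a CAT(0) space with coordinates of rank $n$, and $K$ is a nonempty CAT(0) space. Neither is assumed complete.

Two isometric embeddings $\varphi,\psi:K\to X$ are *parallel* if the quadrilateral $\varphi x,\varphi y,\psi y,\psi x$ satisfies (2.3) for all $x,y\in K$. We now attach to an embedding an invariant that parallel embeddings share.

Let $\xi$ be a nonconstant continuous affine function on $K$. The functions $\lambda\xi+\mu$ with $\lambda\ne0$ are called *equivalent* to $\xi$. A coordinate $u_h$ *follows $\xi$ under $\varphi$* if

$$u_h\circ\varphi=\kappa(\alpha\xi+\beta)\quad\text{on }K,\qquad\text{for some }\alpha\neq0\text{ and }\beta.$$

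Let $W(\xi,\varphi)$ be the open set of those $x\in K$ such that some coordinate following $\xi$ under $\varphi$ is active at $\varphi x$. Define

$$\mathcal L(\varphi)=\{\xi:\ W(\xi,\varphi)\text{ is dense in }K\}.$$

**Lemma 4.1.** *$\mathcal L(\varphi)$ is a union of at most $n$ equivalence classes.*

*Proof.* Equivalent functions have the same set $W$. Given $n+1$ members of $\mathcal L(\varphi)$, their dense open sets have a common point $x$. By (C2), a single coordinate active at $\varphi x$ follows two of them. These two are equivalent near $x$, hence on $K$. $\square$

For parallel $\varphi$ and $\psi$, call $h$ *moving* if $u_h\circ\varphi\ne u_h\circ\psi$. The next lemma is the key step.

**Lemma 4.2.** *Let $\varphi,\psi$ be parallel and let $h$ be moving. Then $u_h\circ\varphi=\kappa(\alpha\xi+\beta)$, where $\alpha\neq0$ and $\xi$ is a continuous affine function on $K$ that is either constant or in $\mathcal L(\varphi)\cap\mathcal L(\psi)$.*

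*Proof.* Put $F(x,t)=(1-t)\varphi x\oplus t\psi x$, and $U_h=u_h\circ F$ for every $h\in H$.

**Step 1: Coordinates on a parallelogram.** Let $\sigma$ be a geodesic of $K$. By Lemma 2.1, $(s,t)\mapsto F(\sigma(s),t)$ is an affine parametrization of a flat parallelogram. In particular, $c=d(\varphi x,\psi x)$ does not depend on $x$. We claim that

$$U_h(\sigma(s),t)=\kappa(A_h(s,t))\quad\text{on }[0,1]^2 \tag{4.1}$$

for some affine function $A_h$.

If the left side takes no value in $(0,1)$, it is constant. Otherwise, by (C1), the set where it takes such values is convex and relatively open, and on that set it equals an affine function $A_h$. Applying (C1) to segments issuing from that set gives (4.1).

A nonconstant function of the form (4.1) is nonconstant on a side of the square. So, by (C3), only finitely many $U_h$ are nonconstant on the square.

**Step 2: Germs.** For $x\in K$, let $M(x)$ be the finite set of $h$ for which $U_h(x,\cdot)$ is nonconstant. For $h\in M(x)$, let $I_h(x)$ be the open interval of times $t\in(0,1)$ at which $u_h$ is active at $F(x,t)$. If $\sigma$ runs from $x$ to $y$, then

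$$A_h(s,t)=c_h(t+\lambda_hs)+\beta_h,\qquad c_h\ne0. \tag{4.2}$$

Only $\lambda_h$ depends on $y$. In particular, if $u_h$ is active at some $F(y,t)$, then $h\in M(y)$, with the same slope $c_h$.

For $t\in I_h(x)$, the function $U_h(\cdot,t)/c_h$ is continuous and affine on a ball about $x$. Let $\xi_{h,x}$ be its germ at $x$, modulo additive constants. For $y$ near $x$, its increment from $x$ to $y$ is $\lambda_h$, so the germ does not depend on $t$.

Call $t\in(0,1)$ *regular* for $x$ if it is not an endpoint of any $I_h(x)$. At a regular time, (C3) gives

$$\sum_{h\in M(x):\ t\in I_h(x)}c_h^2=c^2. \tag{4.3}$$

Consequently, one of these intervals ends at a given time in $(0,1)$ if and only if another begins then.

**Step 3: The germs do not depend on time.** We claim that the set

$$G(x)=\{\xi_{h,x}:h\in M(x),\ t\in I_h(x)\}$$

is the same for all regular $t$. It then contains $\xi_{h,x}$ for every $h\in M(x)$.

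Let $t_0\in(0,1)$ be nonregular. Let $E^-$ and $E^+$ be the sets of $h\in M(x)$ whose intervals end and begin at $t_0$, respectively. Level sets of nonconstant affine functions are nowhere dense. So we can choose $y$ near $x$ such that distinct germs $\xi_{h,x}$ have distinct increments $\lambda_h$ from $x$ to $y$. Let $\sigma$ run from $x$ to $y$.

The endpoints in $(0,1)$ of the intervals $I_h(\sigma(s))$ are the solutions $t$ of $A_h(s,t)\in\{0,1\}$, for the finitely many $h$ with nonzero slope in $t$. They depend affinely on $s$. Those that tend to $t_0$ as $s\to0$ are exactly

$$t_0-\lambda_hs,\qquad h\in E^-\cup E^+.$$

They are right endpoints for $h\in E^-$ and left endpoints for $h\in E^+$. Apply the consequence of (4.3) at $\sigma(s)$, for small $s>0$. It gives

$$\{\lambda_h:h\in E^-\}=\{\lambda_h:h\in E^+\}.$$

By the choice of $y$, the sets $E^-$ and $E^+$ carry the same germs. This proves the claim.

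**Step 4: Continuation over $K$.** Fix $x$ and a regular time $t$, and let $h_1,\dots,h_l$ be the indices in (4.3). There is a ball $V$ about $x$ such that these coordinates remain active at $F(y,t')$ for all $y\in V$ and all $t'$ near $t$. Their squared slopes already sum to $c^2$. So if such a $t'$ is regular for $y$, no other index occurs in (4.3) at $(y,t')$.

Thus, for every $y\in V$, the set $G(y)$ consists of the germs of the same affine functions $U_{h_i}(\cdot,t)/c_{h_i}$. If two of these functions differ by a constant near one point, they do so on all of $V$.

It follows that the germs of real functions whose classes belong to the sets $G(y)$ form a covering space of $K$. Since $K$ is contractible and locally path connected, the covering is trivial. Hence each element of $G(x)$ extends to a function $\xi:K\to\mathbb R$ whose germ belongs to $G(y)$ at every $y$. This function is continuous and locally affine, hence affine.

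Suppose $h\in M(x)$ and $\xi$ extends $\xi_{h,x}$. For any geodesic $\sigma$ from $x$, we have $\lambda_hs=\xi(\sigma(s))-\xi(x)$ for small $s$, and hence for all $s$. By (4.2),

$$U_h(y,t)=\kappa\big(c_h(t+\xi(y)-\xi(x))+\beta_h\big)\qquad\text{on }K\times[0,1]. \tag{4.4}$$

Every moving $h$ lies in some $M(x)$. Setting $t=0$ gives the asserted formula.

**Step 5: Density.** Suppose the function $\xi$ from Step 4 is nonconstant. Let $x$ be any point at which $\xi$ is not maximal. Choose $t>0$ smaller than all positive endpoints of the intervals at $x$. Since the germ of $\xi$ belongs to $G(x)$, Step 3 gives $h'\in M(x)$ with this germ and with $(0,t]\subseteq I_{h'}(x)$.

Formula (4.4) holds for $h'$, so $u_{h'}$ follows $\xi$ under $\varphi$. Moreover, if $0<\xi(y)-\xi(x)\le t$, then

$$u_{h'}(\varphi y)=U_{h'}(x,\xi(y)-\xi(x))\in(0,1).$$

Such points $y$ exist arbitrarily near $x$, so $x$ lies in the closure of $W(\xi,\varphi)$. The maximum points of $\xi$ form a nowhere dense set. Hence $\xi\in\mathcal L(\varphi)$. Using times near $1$ and points at which $\xi$ is not minimal gives $\xi\in\mathcal L(\psi)$ in the same way. $\square$

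**Lemma 4.3.** *If $\varphi$ and $\psi$ are parallel, then $\mathcal L(\varphi)=\mathcal L(\psi)$.*

*Proof.* Let $\xi\in\mathcal L(\varphi)$. Consider the coordinates that follow $\xi$ under $\varphi$ and are active somewhere on $\varphi(K)$. If none is moving, then $W(\xi,\varphi)\subseteq W(\xi,\psi)$.

If one is moving, Lemma 4.2 supplies a function that is equivalent to $\xi$ on a nonempty open set, and hence on $K$. That function is nonconstant, so it lies in $\mathcal L(\psi)$. In both cases $\xi\in\mathcal L(\psi)$. The reverse inclusion follows by symmetry. $\square$

**Proposition 4.4.** *Let $K\subseteq X$ be convex. Let $\varphi_0,\dots,\varphi_m:K\to X$ be isometric embeddings such that $\varphi_0$ is the inclusion and consecutive ones are parallel. Suppose $S=\varphi_m$ maps $K$ onto $K$ and fixes a point $z$. Then $S^p$ is the identity for some $p\in\Pi_n$.*

*Proof.* By Lemma 4.3, all the sets $\mathcal L(\varphi_i)$ equal one set $\mathcal L$. Choose representatives $\xi_1,\dots,\xi_l$ of its classes with $\xi_i(z)=0$. By Lemma 4.1, $l\le n$. Take a ball $V\subseteq K$ about $z$ on which all of them are bounded, and normalize so that $\sup_V|\xi_i|=1$.

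Since $S$ is a bijective isometry of $K$, we have $W(\xi\circ S,\varphi_m)=S^{-1}W(\xi,\varphi_0)$. So composition with $S$ permutes the classes of $\mathcal L$. It preserves the normalization because $Sz=z$ and $S(V)=V$. Therefore

$$\xi_i\circ S=\pm\,\xi_{\pi(i)}$$

for some permutation $\pi$. Let $p\in\Pi_n$ be the order of this signed permutation, with $p=1$ if $l=0$. Then $\xi\circ S^p=\xi$ for every $\xi\in\mathcal L$.

Now take any coordinate $u_h$. If it is moving at none of the $m$ stages, then $u_h\circ S=u_h$ on $K$. Otherwise, let $(\varphi_{i-1},\varphi_i)$ be the first stage at which it moves. By Lemma 4.2,

$$u_h|_K=u_h\circ\varphi_{i-1}=\kappa(\alpha\xi+\beta),$$

where $\xi$ is constant or belongs to $\mathcal L$. In either case $u_h\circ S^p=u_h$ on $K$. The coordinates separate points, so $S^p$ is the identity. $\square$

**Theorem 4.5.** *Let $X$ be a CAT(0) cube complex of dimension at most $n$, where $1\le n<\infty$. Let $J_1,\dots,J_m:X\to X$ satisfy $(P_2)$, and suppose $S=J_m\circ\cdots\circ J_1$ has a fixed point. Then there is $p\in\Pi_n$ such that:*

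*(i) $d(S^kx,S^{k+p}x)\to0$ for every $x\in X$;*

*(ii) for every sequence generated by (1.2) with summable errors, there is $w$ with $S^pw=w$ such that $\{x_{pk+j}\}_k$ $\Delta$-converges to $S^jw$ for each $j\ge0$;*

*(iii) this convergence is strong if $X$ is locally finite.*

*In particular, the least period of every periodic point of $S$ belongs to $\Pi_n$.*

*Proof.* By Lemmas 2.3 and 2.4, $X^\omega$ has coordinates of rank $n$. Take $K\subseteq X^\omega$ from Lemma 3.1. Let $\varphi_0$ be its inclusion, and put $\varphi_i=J_i\circ\varphi_{i-1}$.

The $J_i$ are nonexpansive and $\varphi_m$ is isometric, so every $\varphi_i$ is isometric. Property $(P_2)$ for $J_i$ then says exactly that $\varphi_{i-1}$ and $\varphi_i$ are parallel. Proposition 4.4 and Lemma 3.1 give (i), and Lemma 3.2 gives (ii). A locally finite complex is locally compact, which gives (iii).

By (i), every least period divides $p$. The set $\Pi_n$ is closed under taking divisors. $\square$

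## 5 Application to the Generalized Fermat–Torricelli Problem

From now on $J_i$ is the resolvent, with step $r$, of a proper, convex, lower semicontinuous function $f_i$ on a Hadamard space $X$. We first give conditions under which the fixed point hypothesis holds, using the usual estimate for cyclic splitting [4].

**Proposition 5.1.** *If all $f_i$ are Lipschitz and $f=\sum_if_i$ is coercive, then $\operatorname{Fix}S\ne\emptyset$. The same holds if some $f_i$ has bounded domain.*

*Proof.* In the second case $S$ has bounded range. In the first, let $\Lambda$ be a common Lipschitz constant and fix $z$. Each resolvent moves points by at most $2r\Lambda$. Summing (2.2) over one cycle gives

$$d^2(Sx,z)\le d^2(x,z)-2r(f(x)-f(z))+4m^2r^2\Lambda^2.$$

Hence $d(Sx,z)\le d(x,z)$ outside some ball. Since $d(Sx,x)\le2mr\Lambda$, orbits are bounded. $\square$

Thus Theorem 4.5 applies to every coercive instance of (1.1) with Lipschitz maps $T_i$ on a finite-dimensional CAT(0) cube complex.

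### 5.1 A One-Point Target

**Lemma 5.2.** *Let $J$ be the resolvent of $a\,d(\cdot,q)$, and put $c=ar>0$. If $R\ge\max\{c,d(x,q),d(y,q)\}$, then*

$$d^2(x,y)-d^2(Jx,Jy)\ge\frac cR\Big(d^2(x,y)-\big(d(x,q)-d(y,q)\big)^2\Big). \tag{5.1}$$

*Proof.* Write $Jx=(1-\theta)q\oplus\theta x$ and $Jy=(1-\theta')q\oplus\theta'y$, with $0\le\theta,\theta'\le1-c/R$. Put $\delta=|d(x,q)-d(y,q)|$. Then $|d(Jx,q)-d(Jy,q)|\le\delta$. The law of cosines in a comparison triangle gives

$$d^2(Jx,Jy)\le\delta^2+\theta\theta'\,(d^2(x,y)-\delta^2),$$

and (5.1) follows. $\square$

**Theorem 5.3.** *Let $X$ be any Hadamard space. Suppose $\operatorname{Fix}S\neq\emptyset$ and some summand is $f_i=a\,d(\cdot,q)$ with $a>0$. Then for every sequence generated by (1.2) with summable errors, there is $w$ with $S^2w=w$ such that $x_{2k}\to w$ and $x_{2k+1}\to Sw$ strongly.*

*Proof.* Take $K$ from Lemma 3.1, and define the isometric embeddings $\varphi_j$ as in Theorem 4.5. Inequality (5.1) passes to $X^\omega$, and $J_i$ is isometric on $\varphi_{i-1}(K)$. Hence $x\mapsto d(\varphi_{i-1}x,q)$ embeds $K$ isometrically in $\mathbb R$. An isometry of an interval that has a fixed point squares to the identity. So (3.1) holds with $p=2$, and Lemma 3.2 gives $\Delta$-convergence.

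By (3.2), it suffices to prove strong convergence for exact orbits. Cyclically permuting the resolvents preserves the hypotheses, and convergence for one cyclic order implies it for the others by continuity. We may therefore write $S=B\circ J$, where $J=J_i$ and $B$ is the composition of the other resolvents.

Let $v_k=S^{2k}x$, so that $Jv_k=(J\circ B)^{2k}Jx$. These two sequences $\Delta$-converge to fixed points $w$ of $S^2$ and $w'$ of $(J\circ B)^2$. Put $\rho=\lim d(v_k,w)$ and $\rho'=\lim d(Jv_k,w')$. The point $Jw$ is also fixed by $(J\circ B)^2$, and (2.1) gives

$$\rho'\le\lim d(Jv_k,Jw)\le\rho\le\limsup d(v_{k+1},BJBw')\le\rho'.$$

So all these numbers are equal. With $b=d(w,q)$, inequality (5.1) now gives $|d(v_k,q)-b|\to\rho$.

Suppose $\rho>0$, and pass to a subsequence along which $d(v_k,q)$ tends to $b-\rho$ or to $b+\rho$. In the first case, the CN inequality shows that $v_k$ converges strongly to a point of $[q,w]$. That point must be $w$, so $\rho=0$, a contradiction.

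In the second case, the CN inequality shows that the point $w_k\in[q,v_k]$ at distance $b$ from $q$ tends to $w$. Put $c=ar$. If $\rho\ge c$, then $d(Jv_k,w)\to\rho-c<\rho'$, contrary to (2.1). If $\rho<c$, then $Jv_k$ eventually lies on $[q,w_k]$, and its distance from $q$ converges. So $Jv_k$ converges strongly, which forces $\rho=\rho'=0$, again a contradiction. $\square$

By Proposition 5.1, the theorem applies to every weighted Fermat–Torricelli problem $\sum_ia_i\,d(\cdot,q_i)$.

### 5.2 Realization of the Periods

We now show that the list $\Pi_n$ is exact. In these examples all the maps $T_i$ in (1.1) are the identity.

**Lemma 5.4.** *Let $b\ne b'$ in $\mathbb R^n$. Let $\iota$ embed the closed $2\varepsilon$-neighbourhood of $[b,b']$ isometrically in $X$. Then there are $a>0$ and a compact convex set $Q\subseteq X$ such that the resolvent of $a\,d(\cdot,Q)$ maps $\iota(b+v)$ to $\iota(b'+v)$ whenever $|v|\le\varepsilon$.*

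*Proof.* Put $\nu=(b'-b)/|b'-b|$. Let $D$ be the disc of radius $\varepsilon$ centred at $b'+\varepsilon\nu$ and orthogonal to $\nu$. The point of $D$ nearest to $b+v$ lies in direction $\nu$, at distance at least $|b'-b|$. Take $Q=\iota(D)$ and $a=|b'-b|/r$. $\square$

**Theorem 5.5.** *Let $n\ge1$, $p\in\Pi_n$ and $r>0$. There are a locally finite $n$-dimensional CAT(0) cube complex, compact convex sets $Q_1,Q_2,Q_3$ in it, and weights $a_i>0$ with the following property. For $f_i=a_i\,d(\cdot,Q_i)$, the map $S$ has a fixed point and a nonempty open set of points of least period $p$.*

*Proof.* **Step 1: The building blocks.** We use the following pairs of integers $(\ell,L)$.

| $\ell$ | $L$ | $2\ell/\gcd(L,2\ell)$ |
|---|---|---|
| $1$ | $3$ | $2$ |
| even | $3\ell-1$ | $2\ell$ |
| odd, $\ge3$ | $3\ell-2$ | $2\ell$ |
| odd, $\ge3$ | $3\ell-1$ | $\ell$ |

A *window* is a set of $\ell$ consecutive elements of $\mathbb Z/L$. Let $X_{\ell,L}$ consist of the vectors in $[0,\infty)^{\mathbb Z/L}$ supported in a window, with the length metric. Subdivided into unit cubes, it is a contractible, locally finite complex of dimension $\ell$.

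Suppose every two elements of a set of indices lie in a common window. Translate the set to contain $0$, and lift it to $[-(\ell-1),\ell-1]$. Two lifts $i<j$ satisfy $L-(j-i)>\ell-1$, because $L>3(\ell-1)$. Hence $j-i\le\ell-1$, and the whole set lies in a window. Thus the link of the origin is flag. The other vertex links are iterated suspensions of links of its simplices, so they are flag too. By Gromov's criterion [8, II.5.20], $X_{\ell,L}$ is CAT(0).

**Step 2: Flat charts.** Let $e_0,\dots,e_{\ell-1}$ be the standard basis of $\mathbb R^\ell$, and extend the indices by $e_{i+\ell}=-e_i$. The orthogonal map $R:e_i\mapsto e_{i+1}$ has order $2\ell$. Let $O_j$ be the orthant spanned by $e_j,\dots,e_{j+\ell-1}$. Let $\iota_j:O_j\to X_{\ell,L}$ be the linear map sending each of these $e_i$ to the basis vector with index $i\bmod L$. Then $\iota_L\circ R^L=\iota_0$.

For $s\le s'\le s+\ell$, the maps $\iota_s,\dots,\iota_{s'}$ agree on overlaps. They define a map $\iota$ on $O_s\cup\dots\cup O_{s'}$, which has the left inverse

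$$x\mapsto\sum_{i=s}^{s'+\ell-1}x_{i\bmod L}\,e_i.$$

Since $L\ge2\ell$, no window contains both $i$ and $i+\ell$. So the left inverse is nonexpansive on each orthant, and hence on $X_{\ell,L}$. The map $\iota$ preserves lengths of segments. It is therefore isometric on every convex subset of its domain.

**Step 3: A triangle.** For $k=0,1,2,3$, put

$$s_k=\lfloor kL/3\rfloor,\qquad b_k=\sum_{i=s_k}^{s_k+\ell-1}\exp\big(-(i-kL/3)^2\big)\,e_i.$$

Then $1\le s_{k+1}-s_k\le\ell$, the point $b_k$ is interior to $O_{s_k}$, and $b_3=R^Lb_0$.

Express $[b_k,b_{k+1}]$ in the basis $e_{s_k},\dots,e_{s_k+\ell-1}$. Exactly the coordinates with $s_k\le i<s_{k+1}$ change sign. The time at which such a coordinate vanishes increases with the ratio of its initial and final absolute values. The logarithm of this ratio is

$$(i+\ell-(k+1)L/3)^2-(i-kL/3)^2.$$

This is affine in $i$ with slope $2(\ell-L/3)$, which is positive when $\ell\ge2$. So the coordinates vanish one at a time, in increasing order of $i$; for $\ell=1$ this is trivial. It follows that a neighbourhood of $[b_k,b_{k+1}]$ lies in $O_{s_k}\cup\dots\cup O_{s_{k+1}}$.

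By Step 2, we obtain three isometrically embedded tubes. Translating along them in turn sends $\iota_0(b_0+v)$, for small $v$, to

$$\iota_L(b_3+v)=\iota_0(b_0+R^{-L}v).$$

The order of $R^{-L}$ is the last column of the table.

**Step 4: Products.** A signed permutation is a product of disjoint signed cycles, and a signed cycle of length $\ell$ has order $\ell$ or $2\ell$. Each such order greater than one appears in the table in dimension at most $\ell$. For an even order $\ell$, use dimension $\ell/2$.

Given a signed permutation of order $p$, take the product of the corresponding complexes. If necessary, add a Euclidean factor, with any three distinct points as its triangle, to reach dimension $n$. Products of the charts give three flat tubes. Translation along them acts on a small ball by an orthogonal map of order $p$.

Lemma 5.4 realizes the three translations by resolvents. The centre of the ball is fixed, and its points outside finitely many proper subspaces have least period $p$. $\square$

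For $p>1$, three summands are necessary, by [2, Theorem 3.6].

Let $\mathcal T_n$ be the tree space [7] of unrooted trees with $n+3$ labelled leaves, with lengths on the interior edges only. It is a locally finite CAT(0) cube complex of dimension $n$, with one maximal orthant for each binary tree.

**Theorem 5.6.** *Let $n\ge1$ and $r=1$. Consider all finite sums $\sum_id(\cdot,Q_i)$ with $Q_i\subseteq\mathcal T_n$ nonempty, compact and convex. The least periods of the periodic points of the associated maps $S$ are exactly the elements of $\Pi_n$.*

*Proof.* A periodic point gives a bounded orbit, so Theorem 4.5 gives one inclusion.

For a binary tree, consider the cube $C$ where all interior lengths are at most $1$. Replacing an edge $e$ by one of its two alternatives $e'$ gives a neighbouring cube $C'$. The union $C\cup C'$ is an isometrically embedded box $[0,1]^{n-1}\times[-1,1]$. Indeed, no tree contains both $e$ and $e'$. So the lengths of the common edges, together with the length of $e'$ minus that of $e$, define a nonexpansive left inverse.

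Let $Q$ be the facet of $C'$ opposite to $C\cap C'$. The resolvent of $d(\cdot,Q)$ translates $C$ onto $C'$. It replaces $e$, of length $t$, by $e'$, of length $1-t$.

Three such moves through the alternatives at one edge return to $C$ and act by $t\mapsto1-t$. If two interior edges share a vertex, their orthant lies on a cycle of five orthants, the pentagon of [7]. Going around it replaces one edge three times and the other twice, and exchanges their positions. The effect on their lengths is $(t_1,t_2)\mapsto(t_2,1-t_1)$.

The interior edges form a connected subtree, so these maps generate the full symmetry group $B_n$ of $C$. Since this group is finite, each element is a composition of the generators, and so equals $S|_C$ for some list of targets. A generic point of $C$ then has least period equal to the order of that element. $\square$

## 6 Examples

The first sets of periods are as follows.

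| $n$ | $\Pi_n$ |
|---|---|
| 1 | 1, 2 |
| 2 | 1, 2, 4 |
| 3 | 1, 2, 3, 4, 6 |
| 4 | 1, 2, 3, 4, 6, 8 |
| 5 | 1, 2, 3, 4, 5, 6, 8, 10, 12 |

The cycle decomposition shows that $\max\Pi_n=2g(n)$, where $g(n)$ is the largest order of a permutation of $n$ letters. By Landau's theorem [12], $\log g(n)\sim\sqrt{n\log n}$.

**Example 6.1 (period two with point targets).** Let $X$ be a tripod with centre $o$, legs of length $2$, and tips $q_1,q_2,q_3$. Take $f_i=d(\cdot,q_i)$ for $i\le3$, $f_4=\frac14d(\cdot,o)$, $r=1$ and $\epsilon_k=0$. Write $(i,s)$ for the point of leg $i$ at distance $s$ from $o$. For $0\le s\le\frac34$, one cycle is

$$(3,s)\mapsto(1,1-s)\mapsto(2,s)\mapsto(3,1-s)\mapsto(3,\tfrac34-s).$$

The least period is two unless $s=\frac38$, so Theorem 5.3 is sharp.

Here $o$ is the unique minimizer of both $f_4$ and $\sum_if_i$. Away from $o$, every subgradient of $f_4$ has norm at least $\frac14$, so $\partial f_4$ is metrically subregular on $X$ with modulus $8$. The hypotheses of [11, Theorem 6.3] therefore hold, but the iterates do not converge. The proof given there applies the Fejér inequality of each resolvent at a minimizer of the sum, which is justified only when that point minimizes every summand.

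**Example 6.2 (the cubical structure is needed).** Let $X$ be the two-dimensional Euclidean cone of total angle $\theta\in(2\pi,3\pi)$, with $\theta/\pi$ irrational. Take three points at distance $1$ from the apex, separated by angles $\theta/3<\pi$. Each side of their triangle has a flat convex neighbourhood.

By Lemma 5.4, there are three weighted distance functions for which $S$ rotates a small disc through the angle $-\theta$. Thus (3.1) fails for every $p$. So Theorem 4.5 does not extend to all locally compact polyhedral Hadamard spaces, even in dimension two.

## 7 Conclusions and Remarks

In a finite-dimensional CAT(0) cube complex, cyclic proximal splitting with a constant step and summable errors is asymptotically periodic whenever the composed map has a fixed point. The convergence is in the $\Delta$ sense, and strong in locally finite complexes. The possible periods in dimension $n$ are exactly the orders of the symmetries of the $n$-cube. One point target reduces the period to at most two and gives strong convergence in every Hadamard space.

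These results describe the iterates. They do not say that the limit minimizes the sum, and with a constant step it generally does not, even on the real line. The ultrapower argument also gives no explicit rate. A natural next question is whether $d(S^kx,S^{k+p}x)$ admits a polynomial rate of decay in each fixed dimension.
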